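# Optimal rank-based inference for the reproducible fraction of bivariate outcomes in an independence–comonotone mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We model two replicate scores as a mixture of an independent pair and an exactly comonotone pair. The four margins are continuous but otherwise arbitrary. The comonotone weight $\varepsilon$, called the reproducible fraction, is bounded away from one. When the components share their margins, $\varepsilon$ is the diagonal quantile correlation coefficient.

We show that the number of comonotone pairs among $n$ observations can be estimated from ranks with error of order $\sqrt{n/\log n}$, and that no procedure improves this order in the worst case. Hence the minimax detection boundary has exact order $(n\log n)^{-1/2}$, and the minimax risk for estimating $\varepsilon$ has exact order $\sqrt{\varepsilon/n}+(n\log n)^{-1/2}$. If the component laws depend on covariates only through finitely many strata, covariate effects on $\varepsilon$ can be estimated, to first order, as if the latent labels were observed.

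## 1 Introduction

Bivariate outcomes arise whenever an experiment is run twice. In a ChIP-seq study, each candidate binding site receives a score in each of two replicates, and the agreement of the two rankings measures the quality of the experiment. This agreement varies along the list, which has led to measures indexed by quantiles. Examples are the correspondence curve (Li et al., 2011) and the quantile dependence function (Ćmiel and Ledwina, 2020).

Investigators also want to know how agreement responds to covariates. Li, Cheng and Fine (2014) regress a quantile-specific odds ratio on covariates. Zhang and Peng (2026) do the same for the correlation of two quantile-hits, develop root-$n$ inference, and study the effect of sequencing depth on reproducibility.

Behind that application lies a more basic question: what fraction of the sites is reproducible, and how accurately can two rankings reveal it? Reproducible and spurious sites have different score distributions, and a quantile correlation confounds this difference with the fraction itself. Li et al. (2011) separate the two by a parametric Gaussian copula mixture. Philtron et al. (2018) start from the assumption that reproducible sites outrank all others. We leave the score distributions arbitrary, and idealize reproducibility as perfect agreement in order.

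The closest studies concern the detection of curves in noise.

- When the two components share their margins, the curve is known to be the diagonal. For a sufficiently correlated Gaussian component, Arias-Castro, Huang and Verzelen (2020) detect $\varepsilon=n^{-\beta}$ by ranks for every $\beta<3/4$.
- For an unknown curve, the natural statistic is the largest number of points on one curve (Arias-Castro et al., 2005). For increasing curves, noise alone contributes about $2\sqrt n$ points (Logan and Shepp, 1977; Vershik and Kerov, 1977). In the other direction, Pinsky (2006) showed that a uniformly placed increasing subsequence of length $o(n^{2/5})$ is invisible in a random permutation.
- For a path with elevated Gaussian mean in a lattice of side $B$, Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) place the critical mean between the orders $(\log B)^{-1}(\log\log B)^{-1/2}$ and $(\log B)^{-1/2}$.

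We know of no earlier matching bounds for the mixture considered here.

The first contribution of this paper is a polynomial-time rank procedure that counts the reproducible pairs to within $O(\sqrt{n/\log n})$. This error is $o(\sqrt n)$, so the procedure supports ordinary Wald inference and regression. It uses the iterated quadratic forms of Chatterjee and Zeitouni (2018), who drew on Lacoin (2010). We add arguments that handle arbitrarily uneven mass along the curve, unknown margins, and estimation of the mass.

The second contribution is a matching lower bound. Randomizing a slope at every scale is an idea from the theory of unpredictable paths (Benjamini, Pemantle and Peres, 1998; Häggström and Mossel, 1998), used for testing by Arias-Castro et al. (2008). Two changes give the correct power of the logarithm. We use perturbations too large to keep the curve monotone, and discard the places where monotonicity fails. We also expose the increments from longest to shortest, instead of from left to right.

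Section 2 presents the model, the estimator and its asymptotic properties. Section 3 treats testing and optimality, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Statistical Model and Method

### 2.1 Reproducible fraction and quantile correlation

A *chain*, in the plane or in a square grid, is a set that is totally ordered coordinatewise. A chain in a grid of side $B$ has at most $2B$ elements. A law is *comonotone* if it is concentrated on a chain. We observe $Y_1,\dots,Y_n\in\mathbb R^2$ drawn from

$$
P=(1-\varepsilon)\mu+\varepsilon\nu,\qquad \mu=\mu_1\otimes\mu_2,\qquad \nu\ \text{comonotone}. \tag{1}
$$

The margins $\mu_1,\mu_2,\nu_1,\nu_2$ are unknown and have no atoms. The unobserved label $S_i$ is 1 if $Y_i$ comes from $\nu$ and 0 otherwise. We call the two kinds of observations *reproducible* and *background* points. Since $\mu$ gives every chain mass zero, $\varepsilon$ is identified as the largest mass that $P$ gives to a chain. Throughout,

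$$
\rho_n=(n\log n)^{-1/2}.
$$

**Remark 1.** Let $u_j$ and $v_j$ be the distribution functions of $\nu_j$ and $\mu_j$ at the $\tau_j$-quantile of the $j$th outcome. By the law of total covariance, the quantile correlation coefficient of Zhang and Peng (2026) is

$$
\operatorname{qcc}(\tau_1,\tau_2)=\frac{\varepsilon\{\min(u_1,u_2)-u_1u_2\}+\varepsilon(1-\varepsilon)(u_1-v_1)(u_2-v_2)}{\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}}.
$$

If $\nu_j=\mu_j$ for $j=1,2$, then $\operatorname{qcc}(\tau,\tau)=\varepsilon$ for every $\tau$. In general, a covariate can change the quantile correlation without changing $\varepsilon$.

### 2.2 A test for one tile

A *tile* is a square array of $B\times B$ cells, where $B=2^b$. Suppose that the cell counts $V_c$ are independent Poisson variables with means $1+s_c$, where $s_c\ge0$.

Put $\kappa=2^{18}$, and let $k_*$ be the least nonnegative integer with $\kappa^{2^{k_*}}\ge b$. For $0\le k\le k_*$, set

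$$
d_k=2^k,\qquad \ell_k=\lfloor 2^{-k-2}b\rfloor,\qquad h_k=2^{-k-9}\sqrt b .
$$

The blocks of stage 0 are the cells. A block of stage $k+1$ is a dyadic square of $2^{\ell_k}\times2^{\ell_k}$ blocks of stage $k$. Thus the blocks of stage $k$ form a grid of side $B_k\ge\sqrt B$.

For an array $x$ indexed by stage-$k$ blocks and a block $U$ of stage $k+1$, define

$$
\Phi_U(x)=\frac{1}{3\cdot2^{\ell_k}\sqrt{\ell_k}}\sum_{j=1}^{\ell_k}2^{-j}\sum_{H}\ \sum_{c,c'\in H,\ c\ne c'}x_cx_{c'} . \tag{2}
$$

Here $H$ runs over the dyadic subsquares of $U$ made of $2^j\times2^j$ stage-$k$ blocks. Set $T_c=V_c-1$ at stage 0, and recursively $T_U=\Phi_U(T)$.

We *flag* the tile if some $V_c\ge b^2/2$. We also flag it if, for some $k\le k_*$ and some $t\in\{h_k,2h_k,4h_k,\dots\}$ with $t\le b^2$, the stage-$k$ blocks with $|T|\ge t/2$ contain a chain of size at least

$$
\Lambda_{k,t}=\frac{(\kappa/16)^{d_k}B_k}{32t^2}.
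$$

**Proposition 1.** *The following hold for all sufficiently large $b$.*

1. *If $s\equiv0$, the tile is flagged with probability at most $e^{-b^2/10}$.*
2. *If $s$ is supported on a chain and $\sum_cs_c\ge2^{27}B/\sqrt b$, the tile is flagged with probability at least $1-e^{-b^2/10}$.*

### 2.3 Rank-based estimator

Split the data into two halves. From one half take five disjoint subsamples of size $m=\lfloor n/10\rfloor$, and put $L=\log m$ and $\theta=m^{-1.02}$. For $y\le y'$, write $[y,y']$ for the rectangle with these corners.

**Algorithm 1.**

1. *Dense part.* Let $\widehat P_1,\widehat P_2$ be the empirical margins of subsample 1. Let $A$ be the set of $y$ for which this subsample has points $y^-\le y\le y^+$ such that
   - $(\widehat P_1\otimes\widehat P_2)([y^-,y^+])\le\theta$, and
   - each of $[y^-,y]$ and $[y,y^+]$ contains at least $L^2$ points of the subsample.
2. *Grid.* Let $m'$ be the number of points of subsample 2 outside $A$. Put $b=\lfloor0.02\log_2m\rfloor$, $B=2^b$ and $N=B\lfloor\sqrt{m'/2}/B\rfloor$. Cut each axis at the empirical $i/N$-quantiles of these $m'$ points, $1\le i<N$. Group the resulting $N^2$ cells into tiles.
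3. *Faint part.* Draw a Poisson variable $M$ with mean $\lambda=N^2m/m'$. Count the first $M$ points of subsample 3 by cell. Let $F$ be the union of the flagged tiles, and put $G=A\cup F$.
4. *Background correction.* Delete the points in $A$ from subsamples 4 and 5. Pair the first coordinate of the $i$th remaining point of subsample 4 with the second coordinate of the $i$th remaining point of subsample 5. Let $\widehat p$ be the proportion of these pairs in $F$, truncated above at $1/2$.

If a step cannot be carried out, set $G=\emptyset$ and $\widehat p=0$. Each observation in the other half receives the surrogate label

$$
\widehat S_i=\frac{I(Y_i\in G)-\widehat p}{1-\widehat p}.
$$

Exchange the two halves to label the remaining observations, and put $\widehat\varepsilon=n^{-1}\sum_i\widehat S_i$.

The procedure uses the data only through their ranks. It runs in polynomial time, because longest chains can be found by dynamic programming.

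### 2.4 Asymptotic properties

We use the following conditions, in which $\varepsilon_*<1$ is fixed.

**(C1)** (One population). The triples $(Y_i,S_i,Z_i)$ are independent and identically distributed (IID), and $(Y_i,S_i)$ follows (1) with $\varepsilon\le\varepsilon_*$. The mark $Z_i\in[-1,1]$ is independent of $Y_i$ given $S_i$.

**(C2)** (Regression). The vectors $(Y_i,S_i,X_i,\mathbf Z_i)$ are IID. The stratum $X$ takes finitely many values, $\mathbf Z$ is bounded, and $E\mathbf Z\mathbf Z^\top$ is nonsingular. For a known continuously differentiable $\psi:\mathbb R\to\mathbb R$ with $\psi'>0$,

$$
\Pr(S=1\mid X,\mathbf Z)=\psi(\mathbf Z^\top\gamma_0)\le\varepsilon_* .
$$

Given $(X,\mathbf Z,S)$, the outcome has law $\nu^X$ if $S=1$ and $\mu^X$ if $S=0$. These laws are as in (1).

**Theorem 2.** *There are an absolute constant $C_0$ and constants $C,n_0$ depending only on $\varepsilon_*$ such that, under (C1) and for $n\ge n_0$,*

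$$
E\left(\Big|\frac1n\sum_{i=1}^nZ_i(\widehat S_i-S_i)\Big|-C_0\rho_n\right)_+\le Cn^{-0.505}.
$$

*In particular, $E|n\widehat\varepsilon-\sum_iS_i|=O(\sqrt{n/\log n})$, uniformly in $\mu$, $\nu$ and $\varepsilon\le\varepsilon_*$.*

Under (C2), compute the surrogate labels within each stratum, and let $\widehat\gamma$ solve

$$
\sum_{i=1}^n\mathbf Z_i\{\widehat S_i-\psi(\mathbf Z_i^\top\gamma)\}=0 .
$$

Let $\widetilde\gamma$ solve the same equation with the true labels.

**Theorem 3.** *Under (C2), both solutions exist and are unique with probability tending to one, and $\widehat\gamma-\widetilde\gamma=O_P(\rho_n)$. Hence*

$$
\sqrt n(\widehat\gamma-\gamma_0)\xrightarrow{\ \mathcal D\ }N(0,J^{-1}\Omega J^{-1}),
$$

*where $J=E\{\psi'\,\mathbf Z\mathbf Z^\top\}$ and $\Omega=E\{\psi(1-\psi)\mathbf Z\mathbf Z^\top\}$, with $\psi$ and $\psi'$ evaluated at $\mathbf Z^\top\gamma_0$.*

**Remark 2.** For logistic $\psi$, $\widetilde\gamma$ is the maximum likelihood estimator with observed labels, so no first-order information is lost. For $\psi=\tanh$ and components with equal margins, (C2) is a diagonal quantile correlation regression with the Fisher link and constant coefficients. Sequencing depths can serve as strata, with their indicators included in $\mathbf Z$.

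## 3 General Inference

### 3.1 Inference hypotheses and procedures

The hypothesis of no reproducibility is $H_0:\varepsilon=0$, with $\mu$ unknown. Under the alternative, $\nu$ is unknown as well. We reject $H_0$ when $\widehat\varepsilon>2C_0\rho_n$. Linear hypotheses on $\gamma_0$ can be tested by Wald statistics from Theorem 3, provided $\Omega$ is nonsingular.

### 3.2 Formal inference results

The next theorem applies to all procedures, including those that know the background law.

**Theorem 4.** *Let $\mu$ be uniform on $[0,1]^2$. For all large $n$ there is a random comonotone law $\nu$ on $[0,1]^2$, with marginal densities at most 4, such that for every $\varepsilon\le2^{-10}\rho_n$,*

$$
d_{\rm TV}\Big(E_\nu\big[\{(1-\varepsilon)\mu+\varepsilon\nu\}^{\otimes n}\big],\ \mu^{\otimes n}\Big)\le(\log n)^{-1/4}.
$$

Under $H_0$ there are no reproducible pairs, whereas this alternative can have order $\sqrt{n/\log n}$ of them. The order of the counting error in Theorem 2 is therefore optimal.

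**Theorem 5.** *Consider model (1) and fix $\varepsilon_*\in(0,1)$.*

1. *(Detection). The test of Section 3.1 has size tending to zero, and power tending to one uniformly over $\mu$, $\nu$ and $5C_0\rho_n\le\varepsilon\le\varepsilon_*$. Against $\varepsilon=2^{-10}\rho_n$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

2. *(Estimation). Let $\varepsilon_n\in[0,\varepsilon_*]$ and $\Delta_n=\sqrt{\varepsilon_n/n}+\rho_n$. For large $n$, with constants depending only on $\varepsilon_*$,*
$$
\inf_{\check\varepsilon}\ \sup_{|\varepsilon-\varepsilon_n|\le\Delta_n}\ \sup_{\mu,\nu}E|\check\varepsilon-\varepsilon|\asymp\Delta_n .
$$
*The infimum is over all estimators, and $\widehat\varepsilon$ attains this order.*

3. *(Comparison with observed labels). If $\varepsilon=\varepsilon_n\le\varepsilon_*$ and $\varepsilon_n\log n\to\infty$, then, uniformly in $\mu,\nu$,*
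$$
\frac{\sqrt n(\widehat\varepsilon-\varepsilon_n)}{\sqrt{\varepsilon_n(1-\varepsilon_n)}}\xrightarrow{\ \mathcal D\ }N(0,1).
$$
*If $\varepsilon_n\log n\to0$, the ratio of the risk in part 2 to the corresponding risk with observed labels tends to infinity.*

**Remark 3.** Changing $K$ observations moves the sample quantile correlation by $O(K/n)$, uniformly on compact subsets of $(0,1)^2$. Thus the root-$n$ quantile correlation process keeps its null limit whenever $\varepsilon=o(n^{-1/2})$. Theorem 5 shows that the rate $n^{-1/2}$ can be improved by a factor of order $\sqrt{\log n}$ uniformly over model (1), and by no more.

## 4 Conclusion

We have determined the order of accuracy with which two rankings reveal the reproducible fraction in an independence–comonotone mixture with arbitrary continuous margins. Not observing the labels costs order $(n\log n)^{-1/2}$. This is just small enough for first-order inference on a fixed positive fraction and on covariate effects.

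Our constants are far too large for practical use, and we do not identify a sharp constant at the detection boundary. The upper bound assumes exact comonotonicity, while the lower bound holds for every larger model. The curves in Theorem 4 may carry no mass on part of their range, so that theorem does not close the gap in the lattice problem, where every site of the path has an elevated mean.

## Supplementary Material

### A.1 Proof of Proposition 1

Take $b$ large. Since $2^{k_*}=O(\log b)$, we have $h_k\ge1$ and $\ell_k\ge2^{-k-3}b\ge2^{15}h_k^2$. There are at most $b$ pairs $(k,t)$, and each has $\Lambda_{k,t}\ge\sqrt B/b^4$.

The statistics of stage $k$ are independent multilinear polynomials of degree $d_k$ in the counts. Their means satisfy $ET_U=\Phi_U(ET)\ge0$.

**Step 1: moments.** We need the following form of Bonami's (1970) inequality. A multilinear polynomial $T$ of degree at most $d$ in the counts satisfies

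$$
\|T\|_4^2\le4^d\|T\|_2^2. \tag{3}
$$

Indeed, a standardized Poisson variable $\xi$ with parameter at least one has $|E\xi^3|\le1$ and $E\xi^4\le4$. Write $T=T'+\xi T''$, where $T',T''$ do not involve $\xi$ and $T''$ has degree at most $d-1$. Using $4|xy^3|\le2x^2y^2+2y^4$, we get

$$
ET^4\le ET'^4+8E(T'^2T''^2)+6ET''^4\le(\|T'\|_4^2+4\|T''\|_4^2)^2 .
$$

Since $\|T\|_2^2=\|T'\|_2^2+\|T''\|_2^2$, induction on the number of variables proves (3).

**Step 2: the null case.** We claim that $ET=0$ and $ET^2\le1$ at every stage. This is clear at stage 0.

If the smallest dyadic square containing $c\ne c'$ has side $2^j$, their coefficient in (2), before normalization, is at most $2^{1-j}$. For a given $c$ there are at most $4^j$ such $c'$. The unnormalized variance is therefore at most $2\cdot4^{\ell_k}\cdot4\ell_k$, which proves the claim by induction.

By (3), $\Pr(|T|\ge t/2)\le16^{d_k+1}/t^4$ at stage $k$. Let $r=\lceil\Lambda_{k,t}\rceil$. There is no chain of size $r$ if $r>2B_k$. Otherwise there are at most $\binom{B_k+r-1}{r}^2\le(3eB_k/r)^{2r}$ of them. The pair $(k,t)$ thus causes a flag with probability at most

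$$
\left(\frac{3eB_k4^{d_k+1}}{rt^2}\right)^{2r}\le\{384e\,(64/\kappa)^{d_k}\}^{2r}\le4^{-r}.
$$

Also, $\Pr(\max_cV_c\ge b^2/2)\le4^be^{e-1-b^2/2}$. Summing these bounds proves part 1.

**Step 3: amplification.** If some $s_c>b^2$, then $V_c\ge b^2/2$ except with probability at most $e^{-b^2/8}$. We may therefore assume $s\le b^2$.

Put $a_k=\kappa^{d_k}/h_k$. Call an array $w$ on the stage-$k$ blocks *admissible* if it is supported on a chain and

$$
0\le w_c\le\min(ET_c,b^2),\qquad\sum_cw_c\ge a_kB_k .
$$

Call it *heavy* if, in addition, $\sum_cw_cI(w_c>h_k)\ge a_kB_k/2$. The array $s$ is admissible at stage 0. Every admissible array at stage $k_*$ is heavy, because $a_{k_*}\ge b/h_{k_*}>4h_{k_*}$.

Suppose that $w$ is admissible but not heavy at a stage $k<k_*$. Delete its entries above $h_k$ and scale down the rest, to obtain $w'$ with sum $a_kB_k/2$. Then $\sum_cw_c'^2\le\kappa^{d_k}B_k/2$.

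The support of $w'$ meets at most $2B_k2^{-j}$ dyadic squares $H$ of side $2^j$. By the Cauchy–Schwarz inequality,

$$
2^{-j}\sum_H\Big(\sum_{c\in H}w'_c\Big)^2\ge a_k^2B_k/8 .
$$

We sum over $j$ and subtract the diagonal terms. Since $\ell_ka_k^2\ge8\kappa^{d_k}$ and $\ell_k\ge2^{15}h_k^2$,

$$
\sum_U\Phi_U(w')\ge\frac{\ell_ka_k^2B_k/8-\kappa^{d_k}B_k/2}{3\cdot2^{\ell_k}\sqrt{\ell_k}}
\ge\frac{a_k^2\sqrt{\ell_k}}{48}B_{k+1}\ge a_{k+1}B_{k+1}.
$$

The array $\Phi_U(w')$ is supported on a chain, and it is at most $ET_U$ because (2) has nonnegative coefficients. A square of side $2^j$ has $w'$-mass at most $2^{j+1}h_k$, so $\Phi_U(w')\le\frac43h_k^2\sqrt{\ell_k}\le b^2$. This array is therefore admissible at stage $k+1$. It follows that a heavy array exists at some stage.

**Step 4: a heavy array is detected.** Let $w$ be heavy at stage $k$, and put $n_i=\#\{c:w_c>2^ih_k\}$. Then $\sum_{i\ge0}2^{i+1}h_kn_i\ge a_kB_k/2$. Hence for some $i$, with $t=2^ih_k$,

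$$
n_i\ge\frac{a_kB_k}{8h_k4^i}=\frac{\kappa^{d_k}B_k}{8t^2}.
$$

As $n_i>0$, we have $t<b^2$. Each of these $n_i$ blocks has $ET^2\ge t^2$. By (3) and the Paley–Zygmund inequality, it has $|T|\ge t/2$ with probability at least $16^{-d_k}/2$.

The blocks lie on a chain, their exceedances are independent, and the expected number of exceedances is at least $2\Lambda_{k,t}$. By Chernoff's bound, the tile is unflagged with probability at most $e^{-\Lambda_{k,t}/4}$. This proves part 2. ∎

### A.2 Proof of Theorem 2

In this proof, constants $C$ and the meaning of "large $m$" depend only on $\varepsilon_*$. A *vertical strip* is a set $I\times\mathbb R$ with $I$ an interval. Horizontal strips are defined similarly.

**Lemma A.1.** *For large $m$, with probability at least $1-m^{-2}$, we have $\mu(A)\le m^{-0.505}$ and*

$$
\varepsilon\nu(W\setminus A)\le m^{-0.485}\mu(W)^{1/2}+m^{-0.505} \tag{4}
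$$

*for every union $W$ of at most $m^{0.49}$ strips that are all vertical or all horizontal.*

*Proof.* Represent $\nu$ as the image of the uniform law on $(0,1)$ under its two marginal quantile functions. These are strictly increasing. Cut $(0,1)$ into consecutive intervals whose images, called *arcs*, have $\varepsilon\nu$-mass $\eta=4L^2/m$. The last arc may have less.

With probability at least $1-m^{-2}$, subsample 1 has the following properties.

- **(a)** For every interval $I$ and $j=1,2$, each of $P_j(I)$ and $\widehat P_j(I)$ is at most twice the other plus $L^2/m$.
- **(b)** Every rectangle of $\mu$-measure at most $1/m$ contains fewer than $L^2$ background points.
- **(c)** Every full arc contains at least $L^2$ reproducible points.

For (a), round the endpoints to the $i/m$-quantiles of $P_j$. For (b), round outward to those of $\mu_j$, which raises the measure to at most $6/m$. All three properties then follow from $O(m^4)$ binomial tail bounds, each at most $e^{-cL^2}$ for an absolute $c>0$.

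*The measure of $A$.* Put $\theta'=9\theta/(1-\varepsilon_*)^2\le1/m$, and let $y\in A$. Each side of $[y^-,y^+]$ has empirical mass at least $L^2/m$. By (a) and $\mu_j\le P_j/(1-\varepsilon_*)$, we get $\mu([y^-,y^+])\le\theta'$.

Order the reproducible sample points as $z_1<z_2<\cdots$. By (b), there are $i\le i'$ with $z_i\le y\le z_{i'}$ and $\mu([z_i,z_{i'}])\le\theta'$.

Select $z_1$, and after each selected point select the first later point that spans with it a rectangle of $\mu$-measure greater than $\theta'$. The $\mu_1$-widths of these rectangles sum to at most one, as do their $\mu_2$-heights. By Cauchy–Schwarz, at most $\theta'^{-1/2}+1$ points are selected.

Let $z_l$ be the last selected point with $l\le i'$. Then $y$ and $z_l$ lie in a common rectangle of measure at most $\theta'$: take $[z_i,z_{i'}]$ if $l\ge i$, and $[z_l,z_{i'}]$ otherwise. For a fixed $z_l$, the set of all such $y$ has measure at most $4\theta'\{1+\log(1/\theta')\}$, by integration under a hyperbola. Hence

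$$
\mu(A)\le CL\sqrt\theta\le m^{-0.505}.
$$

*The mass outside $A$.* All arcs but at most three have two full neighbours. For such an arc, let $x$ and $x'$ be the $\mu_1$-width and $\mu_2$-height of the smallest rectangle containing it and its neighbours. By (a), the sides of this rectangle have empirical masses at most $2x+7\eta$ and $2x'+7\eta$. If their product is at most $\theta$, then (c) shows that the arc lies in $A$.

Since $49\eta^2\le\theta/3$, such an arc that is not contained in $A$ satisfies

$$
xx'>\theta/12\qquad\text{or}\qquad x+x'>\theta/(42\eta).
$$

Summed over all arcs, $\sum x\le3$ and $\sum x'\le3$. Thus at most $C\eta/\theta$ arcs satisfy the second inequality.

Now let $W$ be a union of at most $m^{0.49}$ vertical strips. For each strip, at most four arcs meet it without lying inside it together with both neighbours. Over the other arcs that meet $W$, we have $\sum x\le3\mu(W)$, and so $\sum\sqrt{xx'}\le3\mu(W)^{1/2}$. At most $C\{\mu(W)/\theta\}^{1/2}$ of them satisfy the first inequality. Therefore

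$$
\varepsilon\nu(W\setminus A)\le C\eta\left[\{\mu(W)/\theta\}^{1/2}+\eta/\theta+m^{0.49}\right].
$$

This implies (4). Horizontal strips are treated in the same way. ∎

We now prove the theorem. Since $|\widehat S_i-S_i|\le2$, events of probability $O(m^{-2})$ may be discarded. Condition on a first subsample for which Lemma A.1 holds.

**Step 1: the grid.** Put $\pi=P(A^c)$ and $\widetilde P=P(\,\cdot\mid A^c)$. Taking $W=\mathbb R^2$ in (4) gives $\varepsilon\nu(A^c)\le2m^{-0.485}$. Write

$$
\widetilde P=\alpha\mu+e-f,\qquad \alpha=\frac{1-\varepsilon}{\pi},\quad e=\frac{\varepsilon}{\pi}\nu|_{A^c},\quad f=\alpha\mu|_A . \tag{5}
$$

Then $|\alpha-1|$ and the mass of $e$ are at most $Cm^{-0.485}$, and the mass of $f$ is at most $Cm^{-0.505}$.

Except with probability $O(m^{-2})$, we have $|m'/m-\pi|\le m^{-0.485}$, and every row and column of cells has $\widetilde P$-mass within $m^{-0.2}/N$ of $1/N$. The first assertion is Hoeffding's inequality. For the second, given $m'$, each such mass is a sum of $m'/N+O(1)\asymp\sqrt m$ uniform spacings. It violates the bound with probability at most $2\exp(-m^{0.1}/C)$. On this event,

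$$
N\asymp\sqrt m,\qquad N/B\le m^{0.49},\qquad m/3\le\lambda\le m/2 .
$$

Call a row or column *bad* if its masses under $\widetilde P$ and $\mu$ differ by more than $m^{-0.2}/N$. By (5), at most $CNm^{-0.285}$ are bad. Let $W_1$ be the union of the columns of tiles that contain a bad column, and define $W_2$ from the rows. Then $\widetilde P(W_j)\le CBm^{-0.285}$, so (5) gives $\mu(W_j)\le m^{-1/4}$. A tile outside $W_1\cup W_2$ is called *good*.

**Step 2: the flagged tiles.** Condition also on subsample 2. The event $M>m$ has exponentially small probability, so we may regard subsample 3 as infinite. The cell counts are then independent Poisson variables with means

$$
\lambda(1-\varepsilon)\mu(c)+s_c,\qquad s_c=\lambda\varepsilon\nu(c),
$$

and $s$ is supported on a chain.

In a good tile, $\lambda(1-\varepsilon)\mu(c)=1+O(m^{-0.2})$. Its counts are therefore within total variation distance $CB^2m^{-0.2}\le Cm^{-0.16}$ of those in Proposition 1. Both error probabilities in that proposition are consequently at most $m^{-0.15}$ for a good tile.

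At most $2N/B$ tiles have positive $\nu$-mass, and every good tile has $\mu$-measure at most $C(B/N)^2$. The flags of different tiles are independent. Hoeffding's inequality, applied to the good tiles with no $\nu$-mass, gives

$$
\mu(F)\le Cm^{-0.15} \tag{6}
$$

except with probability $O(m^{-2})$.

The mass $\varepsilon\nu(G^c)$ has three sources.

- By (4), the set $W_1\cup W_2$ contributes at most $Cm^{-0.505}$.
- Good tiles with $\sum s_c\ge2^{27}B/\sqrt b$ contribute at most $m^{-0.15}\varepsilon\nu(A^c)\le2m^{-0.635}$ in expectation.
- The remaining tiles contribute at most $(2N/B)\,2^{27}B/(\lambda\sqrt b)$. Since $N\le\sqrt m$ and $\lambda\ge m/3$, this is at most $C_0\rho_n/2$ for an absolute $C_0$.

Consequently,

$$
E\{\varepsilon\nu(G^c)-C_0\rho_n/2\}_+\le Cm^{-0.505}. \tag{7}
$$

**Step 3: the background correction.** The pairs formed in the last step of Algorithm 1 have law $\widetilde P_1\otimes\widetilde P_2$. Let $\widetilde p$ be the mass of $F$ under this law. Expanding the product by (5) gives

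$$
|\widetilde p-\mu(F)|\le C\left\{m^{-0.485}\mu(F)+(e_1\otimes\mu_2)(F)+(\mu_1\otimes e_2)(F)+m^{-0.505}\right\},
$$

where $e_1,e_2$ are the margins of $e$.

Let $W(t)$ be the union of the columns of tiles in which the flagged tiles have total $\mu_2$-height greater than $t$. Then $\int_0^1\mu(W(t))\,dt=\mu(F)$. By (4) and Jensen's inequality,

$$
(e_1\otimes\mu_2)(F)=\int_0^1e(W(t))\,dt\le C\{m^{-0.485}\mu(F)^{1/2}+m^{-0.505}\}.
$$

The other mixed term is symmetric. With (6), this yields $|\widetilde p-\mu(F)|\le Cm^{-0.505}$.

There are at least $m/C$ pairs, except with exponentially small probability. Their proportion in $F$ thus has expected distance at most $C(\widetilde p/m)^{1/2}\le Cm^{-0.575}$ from $\widetilde p$. Truncation does not increase the distance from $\mu(G)$, because $\mu(G)\le1/2$. Finally, $0\le\mu(G)-\mu(F)\le\mu(A)$. Hence

$$
E|\widehat p-\mu(G)|\le Cm^{-0.505}. \tag{8}
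$$

**Step 4: the other half.** For an observation that was not used to construct $G$ and $\widehat p$,

$$
(1-\widehat p)(\widehat S-S)=-S\,I(Y\notin G)+(1-S)\{I(Y\in G)-\widehat p\}.
$$

Condition on the first half. By (C1), the mean of $Z(\widehat S-S)$ has absolute value at most

$$
2\varepsilon\nu(G^c)+2|\widehat p-\mu(G)| .
$$

Its second moment is at most $4\{\varepsilon\nu(G^c)+\mu(G)+\widehat p^{\,2}\}$, which has expectation at most $Cm^{-0.15}$ by (6)–(8). The average over the other half therefore has expected distance at most $Cm^{-0.575}$ from its conditional mean.

Together with (7) and (8), this proves the stated bound for each half. Convexity of $x\mapsto(|x|-C_0\rho_n)_+$ combines the two halves. The last assertion is the case $Z\equiv1$. ∎

### A.3 Proof of Theorem 3

Condition on the strata, and apply Theorem 2 within each of them to each rescaled coordinate of $\mathbf Z$. This gives

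$$
n^{-1}\sum_i\mathbf Z_i(\widehat S_i-S_i)=O_P(\rho_n).
$$

Let $H_n(\gamma)=n^{-1}\sum_i\mathbf Z_i\psi(\mathbf Z_i^\top\gamma)$. With probability tending to one, $H_n$ is the gradient of a strictly convex function, and the eigenvalues of its Jacobian are bounded away from zero on the unit ball about $\gamma_0$. It is then injective, and has an inverse with bounded Lipschitz constant on a ball of fixed radius about $H_n(\gamma_0)$.

Both $n^{-1}\sum_i\mathbf Z_iS_i$ and $n^{-1}\sum_i\mathbf Z_i\widehat S_i$ lie within $O_P(n^{-1/2})$ of $H_n(\gamma_0)$. This proves existence, uniqueness and $\widehat\gamma-\widetilde\gamma=O_P(\rho_n)$. A Taylor expansion gives

$$
\sqrt n(\widetilde\gamma-\gamma_0)=J^{-1}n^{-1/2}\sum_i\mathbf Z_i\{S_i-\psi(\mathbf Z_i^\top\gamma_0)\}+o_P(1).
$$

The central limit theorem and $\sqrt n\rho_n\to0$ complete the proof. ∎

### A.4 Proof of Theorem 4

**Step 1: the random curve.** Let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of lengths $1,2^{-1},\dots,2^{-(q-1)}$, where $q=\lceil\log_2n\rceil+3$. Take independent standard normal variables $\xi_*$ and $\xi_I$, $I\in\mathcal I$. With $\sigma=1/(32\sqrt q)$, define

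$$
\zeta(t)=\sum_{I\ni t}\xi_I,\qquad \varphi(t)=t+\sigma\Big\{\xi_*+\int_0^t\zeta\Big\},\qquad 0\le t\le1 .
$$

The variable $\|\zeta\|_2^2=\int_0^1\zeta^2$ has mean $q$ and variance

$$
2\sum_{I,I'}|I\cap I'|^2\le2\sum_{j\ge0}(2j+1)2^{-j}=12 .
$$

Hence the event $\mathcal E=\{\sigma\|\zeta\|_2\le1/16,\ \sigma|\xi_*|\le1/16\}$ has probability at least $1/2$ for large $n$.

Let $\mathcal T$ be the set of $t\in[0,1]$ such that $\varphi(t)\in[0,1]$ and $\sigma|\zeta|$ has average at most $1/2$ on every subinterval of $[0,1]$ containing $t$. On $\mathcal E$, the first requirement holds throughout $[1/8,7/8]$. The one-dimensional uncentered Hardy–Littlewood maximal function satisfies $|\{\mathcal Mf>a\}|\le2\|f\|_1/a$, so the second requirement excludes measure at most $1/4$. Thus $|\mathcal T|\ge1/2$ on $\mathcal E$.

Every chord of $\varphi$ between two points of $\mathcal T$ has slope in $[1/2,3/2]$. Condition on $\mathcal E$, and let $\nu$ be the law of $(t,\varphi(t))$ with $t$ uniform on $\mathcal T$. It is comonotone, with marginal densities at most 2 and 4.

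**Step 2: a determinant bound.** Fix $t_1<\dots<t_r$ in $[0,1]$. Suppose that the gaps $E_i=[t_i,t_{i+1}]$ have distinct lengths $g_i\ge1/n$, and put $D_i=\int_{E_i}\zeta$.

For each gap, find the nearest longer gap on each side, where one exists. The shorter of these is its *parent*, and $a_i$ denotes the length of the parent. For the longest gap, put $a_i=1$. We claim that

$$
\operatorname{Var}(D_i\mid D_j:g_j>g_i)\ge46^{-2}g_i^2\{1+\log(a_i/g_i)\}. \tag{9}
$$

Write $D_j=\langle u_j,\xi\rangle$, where $u_j=(|I\cap E_j|)_{I\in\mathcal I}$. The conditional variance is the squared distance from $u_i$ to the span of the $u_j$ with $g_j>g_i$. It is therefore at least $\langle u_i,v\rangle^2/\|v\|^2$ for any nonzero $v$ orthogonal to that span.

In each gap $E_j$ choose $I_j\in\mathcal I$ with $g_j/4<|I_j|\le g_j/2$. Set $v_I=1$ for the intervals $I\supseteq I_i$ with $|I|\le a_i$. Their number $k$ is at least $1+\log_2(a_i/g_i)$, and each overlaps $E_i$ in length at least $g_i/4$.

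These intervals are too short to cross either of the nearest longer gaps, so they overlap no other longer gap. Their total overlap with a nearest longer gap $E_j$ is at most $2a_i\le2g_j$. We cancel it with a coefficient on $I_j$ of absolute value at most 8, which affects no other gap. All remaining coefficients are zero.

The resulting $v$ has the required orthogonality, and

$$
\langle u_i,v\rangle\ge kg_i/4,\qquad\|v\|^2\le k+128\le129k .
$$

Since $16\cdot129<46^2$, this proves (9).

Let $\Sigma_t$ be the covariance matrix of $(\varphi(t_1),\dots,\varphi(t_r))$ before conditioning on $\mathcal E$. Pass to the increments and $\varphi(t_1)$, which leaves the determinant unchanged. Expose the increments in decreasing order of gap length, and $\varphi(t_1)$ last. The last conditional variance is at least $\sigma^2$, because of $\xi_*$. Hence

$$
(\det\Sigma_t)^{-1/2}\le\sigma^{-r}\prod_{i=1}^{r-1}\frac{46}{g_i\sqrt{1+\log(a_i/g_i)}} .
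$$

The parent relation is the Cartesian tree of $(g_1,\dots,g_{r-1})$. Its root is the longest gap, and its two subtrees are built in the same way from the gaps to the left and to the right. There are at most $4^{r-1}$ such trees. For each tree, integrate the gap lengths from the leaves to the root, using

$$
\int_{1/n}^{a}\frac{dg}{g\sqrt{1+\log(a/g)}}\le2\sqrt{\log n},\qquad 1/n\le a\le1 .
$$

We obtain

$$
\int_{\substack{0\le t_1<\dots<t_r\le1\\ \text{all }g_i\ge1/n}}(\det\Sigma_t)^{-1/2}\,dt\le\sigma^{-r}\big(368\sqrt{\log n}\big)^{r-1}. \tag{10}
$$

**Step 3: the second moment.** Call a configuration *separated* if its first coordinates are pairwise at least $1/n$ apart. Draw $\nu$ as in Step 1, and then draw $r$ independent points from $\nu$. Let $f_r$ be the density of their joint law restricted to separated configurations, with $f_0=1$. Since $|\mathcal T|\ge1/2$ on $\mathcal E$ and $\Pr(\mathcal E)\ge1/2$, this density exists and satisfies

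$$
f_r(t,y)\le4^r\phi_t(y),
$$

where $\phi_t$ is the Gaussian density of $(\varphi(t_i))_{i\le r}$.

We have $\int\phi_t^2\le(\det\Sigma_t)^{-1/2}$, and $1/\sigma\le64\sqrt{\log n}$ for large $n$. Thus (10) gives

$$
\frac1{r!}\int f_r^2\le\frac{(2^{19}\log n)^r}{\sqrt{\log n}},\qquad r\ge1 . \tag{11}
$$

Restrict the mixture in the theorem to the event that its reproducible points are separated. This removes mass at most $\binom n2\varepsilon^2(4/n)\le2n\varepsilon^2$. The restricted mixture has density

$$
\mathcal L=E_{\mathcal S}f_{|\mathcal S|}(Y_{\mathcal S})
$$

with respect to $\mu^{\otimes n}$, where $\mathcal S$ contains each index independently with probability $\varepsilon$.

Let $\mathcal S'$ be an independent copy of $\mathcal S$, and let $E_0$ denote expectation under $\mu^{\otimes n}$. Integrating all but $r$ points out of $f_k$ gives at most $f_r$, because a subset of a separated configuration is separated. Also, $\Pr(|\mathcal S\cap\mathcal S'|=r)\le(n\varepsilon^2)^r/r!$. By (11) and $n\varepsilon^2\log n\le2^{-20}$,

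$$
E_0\mathcal L^2\le E\int f_{|\mathcal S\cap\mathcal S'|}^2\le1+\sum_{r\ge1}\frac{(2^{19}n\varepsilon^2\log n)^r}{\sqrt{\log n}}\le1+\frac1{\sqrt{\log n}} .
$$

Therefore $E_0(\mathcal L-1)^2\le(\log n)^{-1/2}+4n\varepsilon^2$. The total variation distance in the theorem is at most $\frac12E_0|\mathcal L-1|+n\varepsilon^2$, which is below $(\log n)^{-1/4}$ for large $n$. ∎

### A.5 Proof of Theorem 5

Write $\bar S=n^{-1}\sum_iS_i$. By Theorem 2 and Markov's inequality, $|\widehat\varepsilon-\bar S|\le2C_0\rho_n$ with probability tending to one, uniformly over the model.

*Part 1.* Under $H_0$ we have $\bar S=0$. If $\varepsilon\ge5C_0\rho_n$, Chebyshev's inequality gives $\bar S>4C_0\rho_n$ with probability tending to one. This proves the claims about the test. The lower bound follows from Theorem 4.

*Part 2.* Apply Theorem 2 with $(1+\varepsilon_*)/2$ in place of $\varepsilon_*$. Since $E|\bar S-\varepsilon|\le\sqrt{(\varepsilon_n+\Delta_n)/n}\le2\Delta_n$, the upper bound follows.

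For the lower bound we use Le Cam's two-point inequality. If two mixtures are within total variation distance $1/2$ and their values of $\varepsilon$ differ by $\delta$, every estimator has worst-case risk at least $\delta/4$.

First suppose $\varepsilon_n>0$. Fix $\mu,\nu$, and compare $\varepsilon_n$ with $\varepsilon_n+\sqrt{\varepsilon_n(1-\varepsilon_n)/(2n)}$. Even with the labels observed, the Kullback–Leibler divergence of the second law from the first is at most $1/2$. Pinsker's inequality then gives a lower bound of order $\sqrt{\varepsilon_n/n}$.

Next take the two laws in Theorem 4, with weight $2^{-10}\rho_n$. Independently replace each observation, with probability $\varepsilon_n$, by a uniform point on the diagonal of $[1,2]^2$. This cannot increase the total variation distance. The added segment and the curve in $[0,1]^2$ together form a chain, so we remain in model (1). The two fractions are now $\varepsilon_n$ and $\varepsilon_n+(1-\varepsilon_n)2^{-10}\rho_n$, which gives a lower bound of order $\rho_n$.

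*Part 3.* If $\varepsilon_n\log n\to\infty$, then $\rho_n=o(\sqrt{\varepsilon_n/n})$, and the claim follows from the binomial central limit theorem. If $\varepsilon_n\log n\to0$, the risk of $\bar S$ on the neighbourhood in part 2 is at most $\sqrt{(\varepsilon_n+\Delta_n)/n}=o(\rho_n)$. The risk without labels has order $\rho_n$ by part 2. ∎
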